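# Eigenvector overlaps in sample covariance matrices with limited independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y=\sqrt N\Sigma^{1/2}X$ be an $M\times N$ data matrix with $M\asymp N$. When the standardized entries of $X$ are independent with bounded moments and the spectrum of $\Sigma$ is regular, Lin and Pan proved that overlaps of bulk singular vectors concentrate at rate $N^{-1/2}$. We determine how much independence this requires. Keep their other assumptions, but suppose only that any $k$ entries are independent, where $N^\tau\le k\le N$. We prove that diagonal bulk overlaps concentrate at rate $k^{-1/2}$. An example with $\Sigma=I$, Gaussian marginals and $M/N\le1-\tau$ shows that this is optimal up to a factor $N^{o(1)}$. In the example, the singular values are superpolynomially close to those of an i.i.d. Gaussian matrix and the single resolvent local laws hold. In this Gaussian null setting we also find the optimal rate for every left singular vector. At the spectral edge it is $k^{-3/2}+N^{-1/2}$.

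## 1 Introduction

Let $Y=\sqrt N\Sigma^{1/2}X$ be an $M\times N$ data matrix with population covariance $\Sigma$, and write
$$Y=\sqrt N\sum_{i=1}^{M\wedge N}s_i\mathbf u_i\mathbf v_i^\top,\qquad \hat\Sigma=N^{-1}YY^\top,\qquad \lambda_i=s_i^2,$$
with $s_1\ge s_2\ge\cdots$. The overlaps $\langle\mathbf u_i,D\mathbf u_i\rangle$ describe the position of the sample eigenvectors relative to a deterministic matrix $D$. For $D=\Sigma$ they are the oracle values of nonlinear shrinkage, whose averaged behavior was found by Ledoit and Péché [15].

Individual overlaps were treated by Ding, Li and Yang [9] and, with explicit rates, by Lin and Pan [17]. The rate in [17] is $N^{-1/2}$ in the bulk, and it covers left, right and mixed overlaps. These results parallel eigenstate thermalization for Wigner matrices [6, 7]; see [10] for anomalous rates at singularities of the density.

The theorem of [17] assumes that all $MN$ entries of $X$ are independent. For eigenvalues and single resolvents, much less is known to be enough. The anisotropic local law of Knowles and Yin [14] has been extended to independent columns with dependent coordinates [11, 18]. Global spectral properties survive if the entries are merely *$k$-wise independent*, meaning that any $k$ of them are independent [2, 21]. It is therefore natural to ask how far independence can be weakened for overlaps.

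This article answers the question on the scale of $k$-wise independence. The best rate for diagonal bulk overlaps is $k^{-1/2}$ for $N^\tau\le k\le N$. Thus the bulk rate of [17] for these overlaps remains valid when any $N$ entries are independent. It fails when $N$ is replaced by $N^{1-\varepsilon}$, even if rigidity and the single resolvent local laws are assumed in addition.

The counterexample is built from *hidden reflections*. Starting from a Gaussian matrix, we find about $N/k$ orthonormal vectors that carry a fixed fraction of the mass of $\mathbf u_i$. Reflecting any subset of them leaves all moments up to degree $k$ unchanged, even if the subset is chosen after inspecting the vectors. We choose the subset that maximizes the overlap, and then upgrade matching moments to exact $k$-wise independence. The upper bound rests on an operator norm estimate for resolvent chains, which extends the two-resolvent estimate of [17]. For Wigner matrices such an estimate follows from [8].

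The closest negative results we know of concern low-degree testing. Buhai, Hsieh, Jain and Kothari [3] hide an eigenvalue from low-degree polynomials, and Chen and Li [4] separate eigenvalue tests from eigenvector tests. Our question is the sharp size of an overlap under exact independence. The reduction to finitely many spectral moments by rotation invariance is in the spirit of block Krylov lower bounds [5], and our final correction step is that of Alon, Goldreich and Mansour [1].

Section 2 states the results. Section 3 proves the upper bound, Section 4 constructs the example, and Section 5 treats the edge. Technical lemmas are proved in Section 6.

**Notations.** Constants may depend on the fixed parameters in the assumptions. An event holds *with high probability* (w.h.p.) if its complement has probability $O(N^{-L})$ for every $L$. We write $\mathcal Y\prec\mathcal Z$ if $|\mathcal Y|\le N^\varepsilon\mathcal Z$ w.h.p. for every $\varepsilon>0$, uniformly in the deterministic parameters. We set $\langle A\rangle=N^{-1}\operatorname{tr}A$. The diagonal blocks of an $(M+N)\times(M+N)$ matrix $A$ are $A_M$ and $A_N$, and $\mathbf I_M,\mathbf I_N$ are the corresponding projections. Finally, $\mathbf I^-=\mathbf I_M-\mathbf I_N$ and $\boldsymbol\Sigma^\pm=\operatorname{diag}(\Sigma,\pm I_N)$.

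## 2 Singular vector overlaps under limited independence

Fix a small $\tau>0$, and let $\sigma_a$ denote the eigenvalues of $\Sigma$. Let $\mathfrak m$ be the Stieltjes transform of the probability measure $\varrho$ determined by
$$z=-\frac1{\mathfrak m}+\frac1N\operatorname{tr}\frac{\Sigma}{1+\mathfrak m\Sigma}.$$
On $(0,\infty)$, the support of $\varrho$ is a union of intervals with edges $\mathfrak a_1\ge\mathfrak a_2\ge\cdots$.

**Assumption 1** (Dimension and population). We have $\tau\le M/N\le\tau^{-1}$ and $\|\Sigma\|\le\tau^{-1}$. At most $(1-\tau)M$ of the $\sigma_a$ lie in $[0,\tau]$.

**Assumption 2** (Regularity). The edges are at least $\tau$ and are $\tau$-separated, and $|1+\mathfrak m(\mathfrak a_j)\sigma_a|\ge\tau$ for all $j,a$. For every $\tau'>0$, the density of $\varrho$ is bounded below at points of these intervals that are $\tau'$ away from the edges.

**Assumption 3** (Limited independence). The entries of $X$ are real, with $\mathbb Ex_{a\mu}=0$, $\mathbb Ex_{a\mu}^2=1/N$ and $\mathbb E|x_{a\mu}|^p\le C_pN^{-p/2}$ for all $p$. Any $k$ of them are independent, where $k\ge N^\tau$.

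For $k=MN$, these are Assumptions 1–6 of [17]. Define the classical locations by $\varrho([\gamma_i^2,\infty))=(i-\frac12)/N$, and put
$$H=\frac1{\sqrt N}\begin{bmatrix}0&Y\\Y^\top&0\end{bmatrix},\qquad G(w)=(H-w)^{-1},\qquad \boldsymbol\xi_i=\frac1{\sqrt2}\begin{bmatrix}\mathbf u_i\\\mathbf v_i\end{bmatrix},$$
$$m(w)=w\,\mathfrak m(w^2),\qquad\Gamma(w)=-(w+m(w)\Sigma)^{-1},\qquad\Pi(w)=\operatorname{diag}(\Gamma(w),m(w)I_N).$$
Values on the real line are limits from above. We call $E>0$ a *bulk energy* if $E^2\in\operatorname{supp}\varrho$ is at least $\tau$ away from the edges.

**Theorem 2.1** (Bulk overlaps). *Under Assumptions 1–3, if $\gamma_i$ is a bulk energy and $D$ is deterministic with $\|D\|\le1$, then*
$$\left|\langle\boldsymbol\xi_i,D\boldsymbol\xi_i\rangle-\frac{\langle\Im\Pi(\gamma_i)D\rangle}{2\Im m(\gamma_i)}\right|\prec k^{-1/2}+N^{-1/2}.$$

The next two theorems concern the null case
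$$\Sigma=I,\qquad\tau\le M/N\le1-\tau.\tag{2.1}$$
Let $P$ be the projection onto the first $\lfloor M/2\rfloor$ coordinates of $\mathbb R^M$, and set
$$\mathfrak n_i=i\wedge(M+1-i),\qquad\vartheta_i(k)=(\mathfrak n_i/N)^{1/3}+1/k.$$

**Theorem 2.2** (Lower bound). *Assume (2.1). Let $k\ge N^\tau$, and let $i$ be an index with $N\vartheta_i(k)^2/k\ge N^\tau$. For large $N$, there is a matrix $X$ with $k$-wise independent $\mathcal N(0,1/N)$ entries and the following properties.*

1. *With high probability,*
$$\langle\mathbf u_i,P\mathbf u_i\rangle-\frac{\operatorname{tr}P}M\ge\frac{\vartheta_i(k)}{\sqrt k\,(\log N)^4}.$$
2. *It can be coupled with an i.i.d. Gaussian matrix so that, w.h.p., corresponding singular values differ by at most $\exp(-\frac13\log^2N)$.*
3. *It satisfies the averaged and isotropic local laws (3.1) below.*
4. *If $k\ge\sqrt N$, then any $c_0N$ columns are within total variation distance $e^{-k}$ of i.i.d. Gaussian columns, where $c_0>0$ is a constant.*

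**Theorem 2.3** (Matching bound up to the edge). *Assume (2.1), and let the entries of $X$ be $k$-wise independent $\mathcal N(0,1/N)$ variables with $k\ge N^\tau$. For every $i$ and every deterministic $D_1$ with $\|D_1\|\le1$,*
$$\left|\langle\mathbf u_i,D_1\mathbf u_i\rangle-\frac{\operatorname{tr}D_1}M\right|\prec\frac{\vartheta_i(k)}{\sqrt k}+\frac1{\sqrt N}.$$

**Remark 2.4** (Thresholds). The term $N^{-1/2}$ is already attained by the i.i.d. Gaussian matrix, so the rates in Theorems 2.1 and 2.3 are optimal. In the setting of Theorem 2.3, guaranteeing the rate $N^{-1/2}$ for $\mathbf u_i$ takes $k=N^{1/3}\mathfrak n_i^{2/3}$, up to a factor $N^{o(1)}$. This is $N$ in the bulk and $N^{1/3}$ at the edge. The reason is that a polynomial of degree $k$ resolves groups of about $W=N\vartheta_i(k)^2/k$ eigenvalues near $\lambda_i$, and the worst overlap in their span is $\sqrt{W/N}$.

**Remark 2.5** (Scope). Theorem 2.1 gives the rate $k^{-1/2}+N^{-1/2}$ for the bulk oracle shrinkages $\langle\mathbf u_i,\Sigma\mathbf u_i\rangle$. Our example has $\Sigma=I$ and targets one prescribed eigenvector. It therefore gives no lower bound for this particular observable or for the averaged shrinkage loss.

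## 3 Multi-resolvent bounds

### 3.1 Known results for independent entries

In this subsection the entries of $X$ are independent. Fix $\varepsilon>0$ and a sufficiently small $\tau'>0$. Suppose that $\Re w$ is within $\tau'$ of $\{E>0:E^2\in\operatorname{supp}\varrho\}$ and that $N^{-1+\varepsilon}\le\eta=|\Im w|\le\tau^{-1}$. For deterministic unit vectors $\mathbf x,\mathbf y$, the local laws of [14], as stated in [17, Proposition 4.2], read
$$\langle(G-\Pi)\boldsymbol\Sigma^\pm\rangle\prec\frac1{N\eta},\qquad\langle\mathbf x,(G-\Pi)\mathbf y\rangle\prec\frac1{\sqrt{N\eta}}.\tag{3.1}$$
Rigidity [17, Proposition 4.3] gives $|s_i-\gamma_i|\prec N^{-2/3}n^{-1/3}$, where $n$ is the rank of $\gamma_i$ counted from the nearer end of its component. In particular, $\|H\|\lesssim1$ w.h.p.

Write $H=\sum x_{a\mu}\Delta^{a\mu}$. Then $N^{-1}\sum\Delta^{a\mu}Q\Delta^{a\mu}=\mathscr S_{\rm d}[Q]+\mathscr S_{\rm o}[Q]$, where
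$$\mathscr S_{\rm d}[Q]=\frac12\sum_\pm\pm\langle Q\boldsymbol\Sigma^\pm\rangle\boldsymbol\Sigma^\pm,\qquad\mathscr S_{\rm o}[Q]=\frac1{2N}\sum_\pm\pm\boldsymbol\Sigma^\pm Q^\top\boldsymbol\Sigma^\pm.$$
The Dyson equation is $\Pi^{-1}=-w-\mathscr S_{\rm d}[\Pi]$.

Now fix a bulk energy $E$, and consider $w_j=E\pm\mathrm i\eta_j$ with $0<\eta_j\le1$. We abbreviate $G_j=G(w_j)$ and $\Pi_j=\Pi(w_j)$. At these points $\Pi$, $\Pi^{-1}$ and $\partial_w\Pi$ are bounded and $|\Im m|\asymp1$ [17, Lemmas 4.1 and 4.7]. Define
$$\varphi(Q)=\frac{\langle\Im\Gamma(E)Q\rangle}{\Im m(E)}=\langle\Gamma(E)\Sigma\Gamma(E)^*Q\rangle.$$
The self-consistent equation gives $\varphi(I)=1$. We call $A$ *centered* if $\varphi(A_M)=\langle A_N\rangle=0$. This property is preserved by transposition and conjugation.

For centered $A$ of bounded norm and $\eta_1,\eta_2\ge N^{-1+\varepsilon}$, we have
$$\langle(G_1-\Pi_1)A\rangle\prec\frac1{N\eta_1^{1/2}},\qquad\langle G_1AG_2A^*\rangle\prec1.\tag{3.2}$$
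This is [17, Theorem 4.12 and Lemma 4.10], which applies to regular matrices. In the bulk, regularity requires $\langle A_N\rangle=0$ and, for parameters in opposite half-planes, $|\langle\Gamma(w_1)A_M\Gamma(w_2)\Sigma\rangle|\lesssim\eta_1+\eta_2$. Centered matrices satisfy this because $\partial_w\Pi$ is bounded.

### 3.2 An operator norm bound and proof of Theorem 2.1

The second estimate in (3.2) controls the Frobenius norm of $G^*AG$. We need its operator norm.

**Proposition 3.1** (Operator norm bound). *Let Assumptions 1–3 hold with independent entries. If $E$ is a bulk energy, $A$ is centered with $\|A\|\lesssim1$, and $N^{-1+\varepsilon}\le\eta\le1$, then*
$$\|G(E-\mathrm i\eta)AG(E+\mathrm i\eta)\|\prec\eta^{-3/2}.$$

The next lemma, proved in Section 6.1, carries such bounds over to limited independence. Let $H^\circ$ be built from independent entries with the same marginals as $X$. Choose $C_0$ such that $\|H^\circ\|\le C_0/2$ w.h.p.

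**Lemma 3.2** (Transfer). *Let Assumptions 1–3 hold with $k\le N$. Let $p_1,p_2$ be polynomials of degree at most $N^{-4\varepsilon}k$ that are bounded by $N$ on $[-2C_0,2C_0]$. Let $Q(H)$ be $p_1(H)Ap_2(H)$ or $\operatorname{tr}p_1(H)-b$, where $A,b$ are deterministic with $\|A\|\lesssim1$ and $|b|\lesssim N$. For deterministic $\phi\ge N^{-1}$, the bound $\|Q(H^\circ)\|\prec\phi$ implies $\|Q(H)\|\prec\phi$.*

*Proof of Theorem 2.1.* We may assume $k\le N$. Fix $\varepsilon<\tau/6$, and set $E=\gamma_i$, $\eta=N^{5\varepsilon}/k$ and $w=E+\mathrm i\eta$. The quantity to be bounded equals $\langle\boldsymbol\xi_i,A\boldsymbol\xi_i\rangle$ for the centered matrix
$$A=D-\varphi(D_M)\mathbf I_M-\langle D_N\rangle\mathbf I_N.$$

Lemma 3.2, applied to $(H/C_0)^{\lceil\log N\rceil}$, gives $\|H\|\le2C_0$ w.h.p. By Jackson's theorem, a function with $|f^{(j)}|\le C_j\eta^{-j}$ for all $j\ge0$ is within $N^{-10}$ of a polynomial of degree at most $N^\varepsilon/\eta$ on $[-2C_0,2C_0]$. The lemma therefore applies to such functions. Taking $f(x)=\eta/(x-w)$ and its conjugate, we obtain $\|G(w)^*AG(w)\|\prec\eta^{-3/2}$.

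Next, let $f$ be a smooth step rising from $0$ to $1$ on $[E+\eta,E+2\eta]$ or on $[E-2\eta,E-\eta]$. Rigidity and the lemma give $\operatorname{tr}f(H)-\sum_af(\gamma_a)\prec1$. Each of $[E-\eta,E]$ and $[E,E+\eta]$ contains at least $cN\eta\ge cN^{5\varepsilon}$ classical locations. Hence $|s_i-E|\le2\eta$ w.h.p., and
$$|\langle\boldsymbol\xi_i,A\boldsymbol\xi_i\rangle|\le|s_i-w|^2\|G(w)^*AG(w)\|\prec\eta^{1/2}.$$
Since $\varepsilon$ is arbitrary, the theorem follows. ∎

### 3.3 Cumulant expansion: proof of Proposition 3.1

We use the following variant of the pre-regularization in [17, Section 6]. It is proved in Section 6.2.

**Lemma 3.3.** *Given a centered $A$ with $\|A\|\lesssim1$ and parameters $w_1,w_\ell$, there are a matrix $B$ and a scalar $\alpha$, both bounded, such that $B\boldsymbol\Sigma^\pm$ are centered and*
$$A=B\Pi_1^{-1}-\mathscr S_{\rm d}[\Pi_\ell B]+\mathcal R,\qquad\|\mathcal R-\alpha\mathbf I^-\|\lesssim\eta_1+\eta_\ell.$$

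*Normalization.* We use the $O(\log N)$ parameters $E\pm\mathrm i2^j\eta$ with $j\ge0$ and $2^j\eta\le1$. Put
$$Z=\Big(\sum_j\Im G(E+\mathrm i2^j\eta)\Big)^{1/2},\quad T_0=\eta^{1/2}Z,\quad T_A=\eta^{1/2}ZAZ,\quad\|T\|_p^p=\frac{\operatorname{tr}|T|^p}{N\eta}.$$
When $\|H\|\lesssim1$, each of these resolvents satisfies $|G|\le CZ^2$. It can thus be written as a bounded matrix between two factors $Z$, which we do in every Hölder estimate below. For centered $A$ of bounded norm, (3.1) and (3.2) give
$$\|T_0\|\lesssim1,\qquad\|Z\mathbf x\|\prec1,\qquad\|T_0\|_p\prec1\quad(p\ge2),\qquad\|T_A\|_2\prec1.\tag{3.3}$$

Fix an even $\ell\ge4$. Let $\Phi=1+\sup_A\mathbb E\|T_A\|_\ell^\ell$, where the supremum is over centered $A$ with $\|A\|\le1$. It suffices to prove $\Phi\prec1$. Indeed, $\mathbb E\|T_A\|^\ell\le N\Phi$ for every such $\ell$ then gives $\|T_A\|\prec1$, and $\|G^*AG\|\lesssim\eta^{-3/2}\|T_A\|$.

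*Expansion.* Write $\nu=\eta^{\ell/2}/(N\eta)$ and $C_{jj'}=G_jA_j\cdots A_{j'-1}G_{j'}$, with $A_j\in\{A,A^*\}$. Then $\mathbb E\|T_A\|_\ell^\ell$ is a combination, with bounded coefficients, of $O(\log^\ell N)$ terms $\nu\,\mathbb E\operatorname{tr}(A_\ell C_{1\ell})$. For one such term, apply Lemma 3.3 to $A_\ell$ and set
$$F=1+\|T_A\|_\ell^\ell+\sum_\pm\|T_{B\boldsymbol\Sigma^\pm}\|_\ell^\ell,$$
so that $\mathbb EF\lesssim\Phi$.

We expand $\mathbb E\operatorname{tr}(BHC_{1\ell})$ by the cumulant formula $\mathbb E\,xf(x)=\sum_{n}\frac{\kappa_{n+1}(x)}{n!}\mathbb Ef^{(n)}(x)$, stopped at $n=10\ell$ with remainder as in [17, Lemma 4.4]. Using $HG_1=I+w_1G_1$ and the Dyson equation, we get
$$\begin{aligned}\mathbb E\operatorname{tr}(A_\ell C_{1\ell})=\mathbb E\Big[&\operatorname{tr}(\mathcal RC_{1\ell})+\operatorname{tr}(BA_1C_{2\ell})\\&+\operatorname{tr}(B\mathscr S_{\rm d}[G_1-\Pi_1]C_{1\ell})+\operatorname{tr}(\mathscr S_{\rm d}[(G_\ell-\Pi_\ell)B]C_{1\ell})\\&+\sum_{j=2}^{\ell-1}\operatorname{tr}(B\mathscr S_{\rm d}[C_{1j}]C_{j\ell})+\sum_{j=1}^{\ell}\operatorname{tr}(B\mathscr S_{\rm o}[C_{1j}]C_{j\ell})\Big]-\mathcal H.\end{aligned}\tag{3.4}$$
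Here $\mathcal H$ contains the terms with $n\ge2$ and the remainder. We bound each term after multiplication by $\nu$.

*First line of (3.4).* We claim that
$$\big\||G_\ell|^{1/2}\mathcal R|G_1|^{1/2}\big\|_\ell\lesssim\|Z\|_\ell.$$
For $\mathcal R-\alpha\mathbf I^-$, bound the resolvent with the larger imaginary part in operator norm. For $\mathbf I^-$, use $\mathbf I^-|G(w)|\mathbf I^-=|G(-w)|$ and $|G(-w_\ell)||G_1|\lesssim|G(-w_\ell)|+|G_1|$, which holds because $E\gtrsim1$. By Hölder's inequality, the first term is $\prec\|T_0\|_\ell F^{1-1/\ell}$ and the second is $\prec\|T_0\|_\ell^2F^{1-2/\ell}$.

*Second line.* Since $\nu\operatorname{tr}(B\boldsymbol\Sigma^\pm C_{1\ell})\prec F$, the first term is $\prec F/(N\eta)$ by (3.1). Since $\nu\operatorname{tr}(\boldsymbol\Sigma^\pm C_{1\ell})\prec\eta^{-1/2}F^{1-1/\ell}$, the second is $\prec F/(N\eta)$ by (3.2).

*Third line.* Let $T$ be any of $T_0,T_A,T_{B\boldsymbol\Sigma^\pm}$. Interpolating between the exponents $2$ and $\ell$ and using (3.3), we have $\|T\|_p^p\prec F^{(p-2)/(\ell-2)}$ for $2\le p\le\ell$. Hölder's inequality, with $j$ and $\ell-j+1$ factors respectively, gives
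$$\operatorname{tr}(C_{1j}\boldsymbol\Sigma^\pm)\prec N\eta\cdot\eta^{-\frac{j+1}2}F^{\frac{j-2}{\ell-2}},\qquad\operatorname{tr}(C_{j\ell}B\boldsymbol\Sigma^\pm)\prec N\eta\cdot\eta^{-\frac{\ell-j+1}2}F^{\frac{\ell-j-1}{\ell-2}}.$$
In the first trace, one of the two factors $T_0$ is bounded in operator norm. Multiplying these bounds by each other and by $\nu/N$ shows that the $\mathscr S_{\rm d}$ terms are $\prec F^{1-1/(\ell-2)}$.

Each $\mathscr S_{\rm o}$ term is $N^{-1}$ times a trace of a chain with $\ell$ centered matrices and one $\boldsymbol\Sigma^\pm$. As $\|Z\boldsymbol\Sigma^\pm Z\|\lesssim\eta^{-1}$, it is $\prec F/(N\eta)$.

*Higher cumulants.* The $n$-th derivative of $\operatorname{tr}(B\Delta^{a\mu}C_{1\ell})$ with respect to $x_{a\mu}$ is a sum of products of $n+1$ forms $\mathbf x^\top C_{jj'}\mathbf y$. In each product $\sum(j'-j)=\ell-1$. The vectors are $\Sigma^{1/2}\mathbf e_a$ or $\mathbf e_\mu$, possibly multiplied by $B$. By (3.3), each form is $\prec(\eta^{-1/2}\|T_A\|)^{j'-j}$.

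For $n\ge3$, the cumulants sum to $O(1)$ over $a,\mu$. For $n=2$, three of the six vectors depend on $a$ and three on $\mu$, so some form has one of each kind. The sum over $\mu$ of its square is $\prec\eta^{-1}(\eta^{-1/2}\|T_A\|)^{2(j'-j)}$. By Cauchy–Schwarz, summation against the cumulants then costs $N^{-3/2}\cdot N\cdot(N/\eta)^{1/2}=\eta^{-1/2}$. In both cases the contribution is
$$\prec\nu\eta^{-\ell/2}\|T_A\|^{\ell-1}\le F^{1-1/\ell},$$
because $\|T_A\|^\ell\le N\eta F$.

In the remainder, the forms that contain some $A_j$ have product $O(N^{2\ell})$. The others are $\prec1$, uniformly when $x_{a\mu}$ is replaced by a number of modulus at most $N^{-1/3}$, by (3.1) and a resolvent expansion. The event $|x_{a\mu}|>N^{-1/3}$ has superpolynomially small probability. With the stopping order $10\ell$, the remainder is therefore negligible.

Collecting the estimates and using Jensen's inequality, we obtain $\Phi\prec\Phi^{1-1/\ell}+\Phi/(N\eta)$. Since $N\eta\ge N^\varepsilon$, this gives $\Phi\prec1$. ∎

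## 4 Hidden reflections

Throughout Sections 4 and 5 we assume (2.1).

### 4.1 Preliminaries

Write an i.i.d. Gaussian matrix as $X^\circ=U\Lambda^{1/2}V^\top$. Here $U$ is Haar distributed on $O(M)$, $V$ is a uniform $N\times M$ orthonormal frame, and $U,\Lambda,V$ are independent.

A $1$-Lipschitz function on $SO(n)$ deviates from its mean by $t$ with probability at most $2e^{-cnt^2}$ [19]. The same holds for functions on $O(n)$ that are unchanged when one fixed column changes sign. A net argument gives two standard consequences. Let $\mathsf F$ be a uniform frame of $n$ vectors in a space of dimension comparable to $N$. If $D$ is bounded and traceless, and $Q$ is a projection of rank at most $n$, then
$$\|\mathsf F^\top D\mathsf F\|\prec\sqrt{n/N},\qquad\mathbb E\|Q\mathsf F\|^j\le\big(C(n+j)/N\big)^{j/2}\quad(j\ge1).\tag{4.1}$$

Let $\varrho_0$ be the restriction of $\varrho$ to $(0,\infty)$. Its support is $[E_-,E_+]$ with $E_\pm=(1\pm\sqrt{M/N})^2$. Put $J_\delta=[E_--\delta,E_++\delta]$. For fixed $\varepsilon>0$, rigidity shows that the following event $\Xi$ holds w.h.p.: all $\lambda_a$ lie in $J_{N^{-2/3+\varepsilon}}$, and
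$$|\#\{a:\lambda_a\in J\}-N\varrho_0(J)|\le N^\varepsilon\quad\text{for every interval }J.$$

For $N^{-2/3+\varepsilon}\le\delta\le2$, parametrize $J_\delta$ affinely by $\cos\theta$ with $\theta\in[0,\pi]$, and let $\theta_a$ correspond to $\lambda_a$. Polynomials on $J_\delta$ are identified with even trigonometric polynomials of the same degree. In this variable, the density of $\varrho_0$ is $\lesssim\sin^2\theta$ everywhere, and it is $\gtrsim\sin^2\theta$ where $\sin\theta\ge C\sqrt\delta$.

We use the symmetrized Fejér kernel
$$K_{n,\theta_0}(\theta)=\frac12\sum_\pm\left(\frac{\sin(n(\theta\pm\theta_0)/2)}{n\sin((\theta\pm\theta_0)/2)}\right)^2.$$
It has degree less than $n$, takes values in $[0,1]$, and is at least $1/2$ at $\theta_0$. It is also $\lesssim(1+n|\theta-\theta_0|)^{-2}$ on $[0,\pi]$. On $\Xi$, every residue class $\mathcal I$ of indices modulo $r$ satisfies
$$\sum_{a\in\mathcal I}K_{n,\theta_0}(\theta_a)^2\lesssim1+\frac1r\Big(N^\varepsilon+\frac Nn\big(\sin\theta_0+n^{-1}\big)^2\Big).\tag{4.2}$$
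To see this, split the sum according to $j\le n|\theta_a-\theta_0|<j+1$. The squared kernel is $\lesssim(1+j)^{-4}$ on this shell. The shell contains at most two runs of consecutive indices, each of length $\lesssim N^\varepsilon+(N/n)(\sin\theta_0+(j+1)/n)^2$.

### 4.2 Matching moments

Given $k$ and $i$ as in Theorem 2.2, set
$$d=\lceil k\log^2N\rceil,\qquad\vartheta=\vartheta_i(d),\qquad W=N\vartheta^2/d,\qquad\varepsilon=\tau/20.$$
For large $N$ we have $N^{\tau/2}\le W\le4N/d\le N^{1-\tau}$. In particular, $d\le4N^{1-\tau/2}$. The following deterministic lemma is the core of the construction and is proved in Section 6.3.

**Lemma 4.1** (Conjugate vectors). *Let $r=\lfloor cW\rfloor$ for a small constant $c>0$. On $\Xi$, there are orthonormal vectors $\mathbf b_1,\dots,\mathbf b_r\in\mathbb R^M$, depending measurably on $\Lambda$, such that*
$$\mathbf b_j^\top\Lambda^n\mathbf b_{j'}=0\quad(j\ne j',\ 0\le n\le d),\qquad\mathbf b_j(i)\gtrsim r^{-1/2}.$$

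Let $\mathsf F$ be the frame with columns $\mathbf f_j=U\mathbf b_j$. For $\varsigma\in\{\pm1\}^r$, define
$$R_\varsigma=I-\sum_j(1-\varsigma_j)\mathbf b_j\mathbf b_j^\top,\qquad X_\varsigma=UR_\varsigma\Lambda^{1/2}V^\top.$$
Off $\Xi$, set $X_\varsigma=X^\circ$. For each fixed $\varsigma$, the matrix $X_\varsigma$ is i.i.d. Gaussian.

**Lemma 4.2** (The reflections are hidden). *If $p$ is a polynomial of degree at most $d$ in the matrix entries, then $\mathbb E[p(X_\varsigma)\mid\Lambda,\mathsf F]$ does not depend on $\varsigma$.*

*Proof.* Conditionally on $\Lambda$ and $\mathsf F$, the law of $X_\varsigma$ is invariant under right multiplication by $O(N)$. It is also invariant under left multiplication by orthogonal matrices that fix every $\mathbf f_j$. We may therefore average $p$ over these two groups.

Apply the first fundamental theorem for the orthogonal group [22] to each of them. The averaged polynomial depends only on $S=XX^\top$. With $Q=I-\mathsf F\mathsf F^\top$, it is a polynomial in $\operatorname{tr}(SQ)^n$ and the entries of $\mathsf F^\top S(QS)^{n-1}\mathsf F$, for $1\le n\le d$. Expanding $Q$, we see that it is a function of $\operatorname{tr}S^n$ and $\mathsf F^\top S^n\mathsf F$ for $n\le d$.

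For $S=X_\varsigma X_\varsigma^\top$, these quantities are $\operatorname{tr}\Lambda^n$ and $(\varsigma_j\varsigma_{j'}\mathbf b_j^\top\Lambda^n\mathbf b_{j'})_{j,j'}$. The latter matrix is diagonal by Lemma 4.1, so neither depends on $\varsigma$. ∎

Put $\mathring P=P-(\operatorname{tr}P/M)I$ and $\boldsymbol\phi_\varsigma=\sum_j\varsigma_j\mathbf b_j(i)\mathbf f_j$. Choose $\varsigma^\star$ to maximize $\langle\boldsymbol\phi_\varsigma,\mathring P\boldsymbol\phi_\varsigma\rangle$, breaking ties in a fixed order, and set $X^\star=X_{\varsigma^\star}$. This matrix has four immediate properties.

- It has the same singular values as $X^\circ$.
- Its moments up to degree $d$ are Gaussian, by Lemma 4.2, since $\varsigma^\star$ is a function of $\Lambda$ and $\mathsf F$.
- Its law is invariant under $\mathbb G=O(\lfloor M/2\rfloor)\times O(\lceil M/2\rceil)\times O(N)$, with the first two factors acting on the left.
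- It has a density $\psi\le2^r$ with respect to the Gaussian law, because $\mathbb P(X^\star\in\cdot)\le\sum_\varsigma\mathbb P(X_\varsigma\in\cdot)$.

**Proposition 4.3.** *The matrix $X^\star$ satisfies (3.1), and $\langle\mathbf u_i,\mathring P\mathbf u_i\rangle\gtrsim\vartheta/\sqrt d$ w.h.p.*

*Proof. The overlap.* Condition on $\Lambda$ in $\Xi$. To bound the maximum from below, choose signs greedily. Given the partial sum $\boldsymbol\phi_{j-1}$ of the first $j-1$ terms, take $\varsigma_j=\operatorname{sgn}\langle\mathbf f_j,\mathring P\boldsymbol\phi_{j-1}\rangle$. Since $\mathbb E\langle\mathbf f_j,\mathring P\mathbf f_j\rangle=0$, this gives
$$\mathbb E\max_\varsigma\langle\boldsymbol\phi_\varsigma,\mathring P\boldsymbol\phi_\varsigma\rangle\ge2\sum_j\mathbf b_j(i)\,\mathbb E|\langle\mathbf f_j,\mathring P\boldsymbol\phi_{j-1}\rangle|.$$
Given its predecessors, $\mathbf f_j$ is uniform on the unit sphere of their orthogonal complement. The projection of $\mathring P\boldsymbol\phi_{j-1}$ onto that complement has norm at least $(\frac13-\|\mathsf F^\top\mathring P\mathsf F\|)\|\bolds\phi_{j-1}\|$, because the eigenvalues of $\mathring P$ have modulus at least $1/3$. Moreover, $\|\boldsymbol\phi_{j-1}\|^2\gtrsim(j-1)/r$. By (4.1), the expected maximum is therefore
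$$\gtrsim\sum_jr^{-1/2}\sqrt{(j-1)/(rN)}\asymp\sqrt{r/N}.$$
The maximum is $2$-Lipschitz in $U$, so it fluctuates by $O_\prec(N^{-1/2})$.

The $i$-th left singular vector of $X^\star$ is $\boldsymbol\phi_{\varsigma^\star}+\mathbf z$, where $\mathbf z=U(\mathbf e_i-\sum_j\mathbf b_j(i)\mathbf b_j)$. Given $\mathsf F$, the vector $\mathbf z$ is uniform on a sphere of radius at most $1$ orthogonal to $\mathsf F$. The terms of the overlap that involve $\mathbf z$ are thus $O(r/N)+O_\prec(N^{-1/2})$. Both errors are negligible compared with $\sqrt{r/N}\asymp\vartheta/\sqrt d$.

*The local laws.* The averaged law depends only on the singular values, so it holds for $X^\star$. It gives $\|G\|_{\rm F}^2=\operatorname{tr}\Im G/\Im w\prec N/\eta$.

Let $P_1,P_2,P_3$ be the projections onto the three blocks on which $\mathbb G$ acts. By invariance, we may replace the blocks of a real unit vector $\mathbf x$ by independent, suitably normalized Gaussian vectors. Concentration of Gaussian quadratic forms yields
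$$\langle\mathbf x,G\mathbf x\rangle=\sum_{b=1}^3\|P_b\mathbf x\|^2\frac{\operatorname{tr}P_bG}{\operatorname{tr}P_b}+O_\prec\big(\|G\|_{\rm F}/N\big).$$
By the averaged law and polarization, it remains to show that $\operatorname{tr}(\mathring PG_M)\prec\sqrt{N/\eta}$.

Let $o_a=\langle\mathbf u_a,\mathring P\mathbf u_a\rangle$. Then $|\operatorname{tr}(\mathring PG_M)|\le\|o\|\,\|G\|_{\rm F}$ by Cauchy–Schwarz. For Haar eigenvectors, $\|o\|$ is $2$-Lipschitz and has bounded mean, so $\mathbb P(\|o\|>C)\le2e^{-cN}$. Since $\psi\le2^r$ and $r=o(N)$, we also have $\|o\|\le C$ w.h.p. for $X^\star$. ∎

### 4.3 From moments to independence

**Lemma 4.4** (Marginals). *Every $k\times k$ submatrix of $X^\star$ has $\chi^2$-divergence at most $N^{-\tau d/3}$ from the Gaussian law. If $k\ge\sqrt N$, then any $c_0N$ columns have $\chi^2$-divergence at most $e^{-2d}$.*

*Proof.* Because moments match, the Wiener chaos expansion of the density is $\psi=1+\sum_{j>d}\psi_j$. We have $\sum_j\|\psi_j\|_{L^2}^2\le2^r$. For $j\le r$, hypercontractivity with exponent $1+j/r$ gives the level-$j$ inequality (cf. [20])
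$$\|\psi_j\|_{L^2}^2\le(r/j)^j\|\psi\|_{L^{1+j/r}}^2\le(4r/j)^j.$$

Let $\mathcal P$ be the projection of matrix space onto the chosen entries. Let $\psi_j^{\mathcal P}$ be the Gaussian conditional expectation of $\psi_j$ given $\mathcal PX$. The divergence to be bounded is $\sum_{j>d}a_j^2$, where $a_j=\|\psi_j^{\mathcal P}\|_{L^2}$.

Let $\mathcal P',\mathcal P''$ be independent Haar rotations of $\mathcal P$ by $\mathbb G$, and let $g_j$ be the average of $\psi_j^{\mathcal P'}$ over the rotation. Invariance of $\psi_j$ gives $a_j^2=\langle\psi_j,g_j\rangle$. Conditional expectation acts on the $j$-th chaos as the $j$-th tensor power of the projection [13]. Hence $\|g_j\|_{L^2}^2\le a_j^2\,\mathbb E\|\mathcal P'\mathcal P''\|^j$, and Cauchy–Schwarz gives
$$a_j^2\le\|\psi_j\|_{L^2}^2\;\mathbb E\|\mathcal P'\mathcal P''\|^j.\tag{4.3}$$
The last factor is nonincreasing in $j$.

For a $k\times k$ submatrix, $\mathcal P$ is the tensor product of a row projection and a column projection. Applying (4.1) to each, block by block, gives $\mathbb E\|\mathcal P'\mathcal P''\|^j\le(Cj/N)^j$ for $j\ge k$. With $j_0=r\vee d\le4N^{1-\tau/2}$, we find
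$$\sum_{j>d}a_j^2\le\sum_{d<j\le r}(4Cr/N)^j+2^r(Cj_0/N)^{j_0}\le N^{-\tau d/3}.$$

If $k\ge\sqrt N$, then $r\le d$. For $c_0N$ columns, (4.1) and (4.3) give the bound $2^d(C(c_0+d/N))^{d/2}$. This is at most $e^{-2d}$ when $c_0$ is small. ∎

*Proof of Theorem 2.2.* Partition $\mathbb R$ into $q=\lceil\exp(\log^2N)\rceil$ intervals of equal $\mathcal N(0,1/N)$ probability, labelled by $\mathbb Z_q$. Let $\bar\psi$ be the density of the labels of $X^\star$ with respect to the uniform law on $\mathbb Z_q^{MN}$.

Let $g$ be the part of its Fourier expansion formed by characters that involve between $1$ and $k$ coordinates. This is a real function with mean zero. There are at most $(MNq)^k$ such characters, and each coefficient has modulus at most $N^{-\tau d/6}$ by Lemma 4.4. Thus $\|g\|_\infty\le\omega:=e^{-d}$ for large $N$.

Following [1], draw labels from the probability density
$$\frac{\bar\psi+\omega-g}{1+\omega}.$$
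All the Fourier coefficients just considered now vanish, so these labels are uniform and $k$-wise independent. Given the labels, draw the entries of $X$ independently from the Gaussian law conditioned on the corresponding intervals. The entries of $X$ are then exactly $k$-wise independent and $\mathcal N(0,1/N)$.

The new density dominates $\bar\psi/(1+\omega)$. We can therefore couple $X$ and $X^\star$ so that their labels agree with probability at least $1-\omega$. With high probability no entry lies in the two tails of mass $q^{-1/2}$, and the remaining intervals have length $O(q^{-1/2})$. Hence
$$\|X-X^\star\|\le q^{-1/3}\quad\text{w.h.p.}$$
This proves (2), and together with Proposition 4.3 it proves (3). Resampling an entry within its interval preserves the Gaussian law and cannot increase total variation distance. Lemma 4.4 therefore gives (4).

For (1) we need a crude bound on the eigenvalue gaps of $X^\circ$. Let $\mathbf x$ be its first column, and let $(\lambda_a',\mathbf y_a)$ be the $a$-th eigenpair of $X^\circ X^{\circ\top}-\mathbf x\mathbf x^\top$. Interlacing and the eigenvalue equations give
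$$\lambda_a-\lambda_{a+1}\ge\lambda_a-\lambda_a'\ge s_a|\langle\mathbf y_a,\mathbf x\rangle|\,|\mathbf v_a(1)|.$$
Here $\langle\mathbf y_a,\mathbf x\rangle$ is $\mathcal N(0,1/N)$, the vector $\mathbf v_a$ is uniform on the sphere, and $s_a\gtrsim1$ w.h.p. So all gaps exceed $q^{-1/6}$ w.h.p.

The eigenvectors of $XX^\top$ and $X^\star X^{\star\top}$ therefore differ by $O(q^{-1/6})$, up to sign. Proposition 4.3 now gives (1), since $\vartheta_i(d)/\sqrt d\ge(k/d)^{3/2}\vartheta_i(k)/\sqrt k$. ∎

## 5 The edge regime: proof of Theorem 2.3

Near an edge, polynomials resolve finer scales than Lemma 3.2 exploits. Fix a small $\varepsilon>0$, and in this section set
$$\vartheta=\vartheta_i(k),\quad n=\lfloor N^{-\varepsilon}(k\wedge N\vartheta^2)\rfloor,\quad\delta_0=1\wedge N^\varepsilon\vartheta^2,\quad\delta=2\wedge N^{3\varepsilon}\vartheta^2.$$
Then $\vartheta\ge N^{-1/3}$ and $1/n\lesssim N^\varepsilon\vartheta$. Call a polynomial *admissible* if it has degree at most $n$ and is bounded by $1$ on $J_{\delta_0}$.

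*Transfer.* Let $t_*$ be the largest distance from an eigenvalue to $[E_-,E_+]$. For independent Gaussian entries,
$$\mathbb P(t_*\ge t)\le Ce^{-cN(t^{3/2}\wedge t)}.$$
This is [12, Corollary V.2.1] for $t\le1$, and follows from Gaussian concentration for $t\ge1$.

By the extremal property of Chebyshev polynomials, an admissible $f$ satisfies $\|f(\hat\Sigma)\|\le e^{Cn\sqrt{t_*}}$. We have $n\lesssim N^{1-\varepsilon}\delta_0$ and $N\delta_0^{3/2}\ge N^\varepsilon$. Hence every fixed moment of $\|f(\hat\Sigma)\|$ is bounded in the independent model.

It follows that $\prec$-bounds on $\operatorname{tr}f(\hat\Sigma)-b$ or on $f(\hat\Sigma)Df(\hat\Sigma)$ imply bounds on their fixed even trace moments. These moments are expectations of polynomials of degree $O(n)\le k$. By Markov's inequality, such $\prec$-bounds also hold under $k$-wise independence.

*Location of $\lambda_i$.* Apply the transfer to the Chebyshev polynomial of degree $n$ for $J_{\delta_0}$. It shows that, w.h.p., the spectrum is within $Cn^{-2}\log^2N$ of $J_{\delta_0}$, and hence lies in $J_\delta$. We use the angle variable of $J_\delta$ and claim that
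$$\sin\theta_i\lesssim N^{3\varepsilon}\vartheta\quad\text{w.h.p.}\tag{5.1}$$

We may assume $N^{3\varepsilon}\vartheta\le1$. We also assume $\mathfrak n_i=i$, since the other edge is treated in the same way. Put $n'=\lfloor N^{-2\varepsilon}/\vartheta\rfloor$ and $f=(K_{n',0})^{\lceil1/\varepsilon\rceil}$. This polynomial is admissible and has bounded total variation on $J_\delta$. The counting estimate in $\Xi$ and the transfer give
$$\operatorname{tr}f(\hat\Sigma)=N\int f\,\mathrm d\varrho_0+O_\prec(N^\varepsilon),\qquad N\int f\,\mathrm d\varrho_0\gtrsim N/n'^3\ge N^{6\varepsilon}i.$$
Since $f\le1$ on $J_\delta$ and $f\lesssim N^{-2}$ for $\theta\ge N^\varepsilon/n'$, more than $i$ eigenvalues have angle below $N^\varepsilon/n'$. This proves (5.1).

*The overlap.* Let $D=D_1-(\operatorname{tr}D_1/M)I$, and take $f=K_{n,\theta_0}$ with $\sin\theta_0\lesssim N^{3\varepsilon}\vartheta$. For independent entries, (4.2) with $r=1$ gives, w.h.p.,
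$$\sum_af(\lambda_a)^2\lesssim W':=N^{7\varepsilon}(1+N\vartheta^2/k).$$
The set $\mathcal I_p=\{a:2^{-p-1}<f(\lambda_a)\le2^{-p}\}$ therefore has $O(4^pW')$ elements. Apply (4.1) conditionally on $\Lambda$. The $(\mathcal I_p,\mathcal I_{p'})$ block of $f(\Lambda)U^\top DUf(\Lambda)$ then has norm
$$\prec2^{-p-p'}\sqrt{(4^p+4^{p'})W'/N}\lesssim\sqrt{W'/N}.$$
Only $O(\log N)$ levels matter, so $\|f(\hat\Sigma)Df(\hat\Sigma)\|\prec\sqrt{W'/N}$.

This bound transfers to $X$, simultaneously for all such $\theta_0$ in a grid of mesh $1/(10n)$. By (5.1) and Bernstein's inequality, one of these kernels has $f(\lambda_i)\ge2/5$. Thus $\langle\mathbf u_i,D\mathbf u_i\rangle\prec\sqrt{W'/N}$. Since $\varepsilon$ is arbitrary, the theorem follows. ∎

## 6 Proof of the technical lemmas

### 6.1 Transfer: proof of Lemma 3.2

Replace by zero every entry of modulus greater than $N^{-1/2+\varepsilon}$. This preserves $k$-wise independence. With high probability it changes neither matrix, so it does not affect $\prec$-bounds.

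For the truncated independent matrix, Talagrand's inequality for convex Lipschitz functions [16] gives
$$\mathbb P(\|H^\circ\|\ge x)\le4\exp(-cx^2N^{1-2\varepsilon})\qquad(x\ge C_0).$$
For $|x|\ge2C_0$, the extremal property of Chebyshev polynomials gives $|p_j(x)|\le N(|x|/C_0)^{N^{1-4\varepsilon}}$. All fixed moments of $\|Q(H^\circ)\|$ are therefore polynomially bounded.

The hypothesis now implies $\mathbb E\operatorname{tr}(Q(H^\circ)Q(H^\circ)^*)^p\prec N\phi^{2p}$ for each fixed $p$. The trace is a polynomial in the entries of degree at most $4pN^{-4\varepsilon}k\le k$. Its expectation is thus the same for $H$. Markov's inequality with large $p$ completes the proof. ∎

### 6.2 Pre-regularization: proof of Lemma 3.3

By conjugation, we may assume $\Im w_1>0$. Write $\Gamma,\Pi,m$ for the values at $E$, and put
$$\alpha=\frac{\varphi(A_M\Gamma\Sigma)}{\varphi(\Gamma\Sigma)},\qquad B=(A-\alpha\mathbf I_M)\Pi.$$
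The denominator has imaginary part $\Im m\,\langle|\Gamma|^4\Sigma^3\rangle\gtrsim1$ by Assumption 1, so $\alpha$ and $B$ are bounded. By construction, $\varphi(B_M\Sigma)=\langle B_N\rangle=0$. Hence $B\boldsymbol\Sigma^\pm$ are centered.

The equality $\varphi(B_M\Sigma)=0$ also gives
$$\langle\Gamma B_M\Sigma\rangle=\langle\Gamma^*B_M\Sigma\rangle=\varphi(A_M-\alpha)=-\alpha.$$
Therefore $\mathscr S_{\rm d}[\Pi B]=\mathscr S_{\rm d}[\Pi^*B]=-\alpha\mathbf I_N$. For either $\Pi'=\Pi$ or $\Pi'=\Pi^*$, we obtain
$$B\Pi^{-1}-\mathscr S_{\rm d}[\Pi'B]=A-\alpha\mathbf I^-.$$
Moving the parameters from the real line to $w_1$ and $w_\ell$ changes the left side by $O(\eta_1+\eta_\ell)$. ∎

### 6.3 Conjugate vectors: proof of Lemma 4.1

Here $\vartheta=\vartheta_i(d)$, and we use the angle variable of $J_\delta$ with $\delta=N^{-2/3+\varepsilon}$. Since $N\vartheta^3\ge W\ge N^{10\varepsilon}$, we have $\sqrt\delta=o(\vartheta)$. The counting estimate in $\Xi$ gives $\sin\theta_i\lesssim\vartheta$. It gives $\sin\theta_i\asymp\vartheta$ if $(\mathfrak n_i/N)^{1/3}\ge1/d$.

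*A localized polynomial.* We first define a factor $\chi$ that suppresses the edges, where eigenvalues are sparse. If $(\mathfrak n_i/N)^{1/3}<1/d$, so that $\vartheta\asymp1/d$, take $\chi=1$. Otherwise, choose an integer $t\lesssim1/\vartheta$ with $\sin^2(t\theta_i)\ge1/2$, put $\beta=\lceil d\vartheta\rceil$, and set
$$\chi(\theta)=\mathbb P\big\{\operatorname{Bin}(2\beta,\sin^2(t\theta))\ge\beta\big\}.$$
This is an even trigonometric polynomial of degree at most $4\beta t\lesssim d$. It takes values in $[0,1]$, is at least $1/2$ at $\theta_i$, and vanishes to order at least $\beta$ at $0$ and $\pi$.

Define
$$f=\chi K_{d,\theta_i},\qquad\mathcal V=\{f^2p_0:\deg p_0\le d\}.$$
Then $f(\lambda_i)\ge1/4$. All elements of $\mathcal V$ have degree at most some $n\asymp d$.

*Norming sets.* Let $p\in\mathcal V$ be nonzero, and let $|p|$ attain its maximum $\|p\|_\infty$ on $[0,\pi]$ at $\theta_*$. If $\chi\ne1$, Taylor's theorem and Bernstein's inequality give
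$$|p(\theta)|\le\|p\|_\infty(n\theta)^\beta/\beta!\le\|p\|_\infty(en\theta/\beta)^\beta,$$
and the same bound holds with $\pi-\theta$ in place of $\theta$. So $\theta_*$ is at distance at least $\beta/(en)\gtrsim\vartheta$ from $0$ and $\pi$.

Consider the interval of points at distance between $1/(4n)$ and $1/(2n)$ from $\theta_*$, in the direction of $\pi/2$. For either choice of $\chi$, we have $\sin\theta\gtrsim\vartheta$ on it. Bernstein's inequality gives $|p|\ge\|p\|_\infty/2$ there. On $\Xi$, the interval contains $\gtrsim N\vartheta^2/n\asymp W$ consecutive eigenvalues, which is at least $2r$ if $c$ is small.

Let $\mathcal I_1,\dots,\mathcal I_r$ be the residue classes modulo $r$ in $\{1,\dots,M\}\setminus\{i\}$. Each class has an eigenvalue in this interval. Hence
$$\max_a|p(\lambda_a)|\le2\Big(\sum_{a\in\mathcal I_j}p(\lambda_a)^2\Big)^{1/2}\qquad(p\in\mathcal V,\ 1\le j\le r).\tag{6.1}$$
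In addition, (4.2) gives
$$\sum_{a\in\mathcal I_j}f(\lambda_a)^2\lesssim1.\tag{6.2}$$

*A triangular recursion.* Start with $\mathbf h_1=\mathbf e_i$. Suppose that $\mathbf h_j$ is supported on $\{i\}\cup\mathcal I_1\cup\dots\cup\mathcal I_{j-1}$. By (6.1) and the Riesz representation theorem, there is a vector $\mathbf y_j$ supported on $\mathcal I_j$ such that $\|\mathbf y_j\|\le2\|\mathbf h_j\|^2$ and
$$\sum_a\mathbf y_j(a)p(\lambda_a)=\sum_a\mathbf h_j(a)^2p(\lambda_a)\qquad(p\in\mathcal V).$$
We take the solution of least norm, which is measurable in $\Lambda$. Define
$$\mathbf g_j=\mathbf h_j+4\sqrt r\,\mathbf 1_{\mathcal I_j},\qquad\mathbf h_{j+1}=\mathbf h_j-\frac{\mathbf y_j}{4\sqrt r}.$$
Since $\mathbf h_j$ and $\mathbf y_j$ have disjoint supports, $\|\mathbf h_{j+1}\|^2\le\|\mathbf h_j\|^2+\|\mathbf h_j\|^4/(4r)$. By induction, $\|\mathbf h_j\|^2\le1+(j-1)/r\le2$.

For $j<j'$, the vector $\mathbf g_{j'}$ agrees with $\mathbf h_{j+1}$ on the support of $\mathbf g_j$. For every $p\in\mathcal V$, it follows that
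$$\sum_a\mathbf g_j(a)\mathbf g_{j'}(a)p(\lambda_a)=\sum_a\mathbf h_j(a)^2p(\lambda_a)-\sum_a\mathbf y_j(a)p(\lambda_a)=0.$$
The unit vectors $\mathbf b_j=f(\Lambda)\mathbf g_j/\|f(\Lambda)\mathbf g_j\|$ therefore satisfy the required orthogonality relations. Finally, $\mathbf g_j(i)=1$, and (6.2) gives $\|f(\Lambda)\mathbf g_j\|^2\lesssim r$. Hence $\mathbf b_j(i)\gtrsim r^{-1/2}$. ∎
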